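# Tight Bounds for List Clustering with Average Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering has $\gamma$-average attraction if every point is, on average, at least $\gamma$ more similar to its own cluster than to any other. Many different clusterings of the same data can have this property, so Balcan, Blum and Vempala (STOC 2008) proposed to output a list that approximates all of them. Their upper bound on the list size is exponential in $1/\gamma^2$, their lower bound is exponential in $1/\gamma$, and they asked whether the gap can be closed. We close it in all parameters. For $k$ clusters and small $\gamma$ and error $\epsilon$, the optimal list size is $\exp\Theta(k\gamma^{-2}\ln^2(k/\epsilon))$. For positive semidefinite similarities it drops to $\exp\Theta(k\gamma^{-1}\ln(k/\epsilon))$. If every cluster holds an $\alpha$ fraction of the points, all such clusterings can be listed exactly, with $1/\alpha$ in place of $k/\epsilon$ in both bounds. Our algorithms take polynomial time per list entry.

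## 1 Introduction

We study clustering from pairwise similarities in the list model of Balcan, Blum and Vempala [BBV08]. An algorithm sees a similarity function on a data set and is promised that it is related in a specified way to an unknown target clustering. It has no labels. If several very different clusterings satisfy the promise, no algorithm can tell which is the target. The task is therefore to output a short list containing an accurate clustering. The length of the shortest such list, in the worst case, is the *clustering complexity* of the promise.

A basic promise in this model is *average attraction*: each point prefers its own cluster to every other by a margin $\gamma$ in average similarity. With labels, this makes classification easy, since one can compare a point with a few random members of each cluster. Without labels, [BBV08] guess those members. For $k$ clusters and error $\epsilon$, this gives a list of size
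$$(k/\epsilon)^{O(k\gamma^{-2}\ln(k/\epsilon))}.$$
Their lower bound comes from unrelated blocks that can be grouped freely, and its exponent is only linear in $1/\gamma$. They left the gap as an open question, already for $k=2$. To our knowledge, neither side has been improved.

Their question quotes the two-cluster upper bound in the approximate form $2^{O(\gamma^{-2}\ln(1/\epsilon))}$. This is what sampling gives when both clusters have constant mass. For arbitrary masses it gives a second logarithm. We settle both versions. For arbitrary masses, both logarithms and the square of $1/\gamma$ are necessary. For constant masses, the square is necessary, but the dependence on $\epsilon$ disappears. We also show that the square is exactly the price of allowing similarities that are not kernels.

### 1.1 The model: list clustering with average attraction

Let $S$ be a set of $n$ points. A *similarity function* is a map $K:S\times S\to[-1,1]$. It is a *kernel* if it is symmetric and positive semidefinite. In that case $K(x,y)=\langle\phi(x),\phi(y)\rangle$ for vectors with $\|\phi(x)\|\le1$. We write $K(x,A)$ for the average of $K(x,y)$ over $y\in A$.

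A *$k$-clustering* is a map $c:S\to[k]$ whose clusters $C_j=c^{-1}(j)$ are nonempty. The distance between two maps $h,c:S\to[k]$ is
$$d(h,c)=\min_\pi\Pr_{x\in S}[\pi(h(x))\ne c(x)],$$
where $\pi$ ranges over permutations of $[k]$. This distance satisfies the triangle inequality.

**Definition 1.1.** A $k$-clustering $c$ is *$\gamma$-attractive* if
$$K(x,C_{c(x)})\ge K(x,C_j)+\gamma\qquad\text{for all }x\in S\text{ and all }j\ne c(x).$$
It is *$\alpha$-balanced* if $|C_j|\ge\alpha n$ for all $j$.

**Definition 1.2.** A list of maps $S\to[k]$ is an *$\epsilon$-cover* of a family of clusterings if every member of the family is within distance $\epsilon$ of some entry. Let $L(k,\gamma,\epsilon,\alpha)$ be the least $L$ such that, for every $S$ and $K$, the $\gamma$-attractive $\alpha$-balanced $k$-clusterings have an $\epsilon$-cover of size at most $L$. Define $L_{\rm ker}$ in the same way, with $K$ restricted to kernels.

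Throughout, $k\ge2$, $\gamma\in(0,1]$, $\epsilon\in[0,1]$ and $\alpha\in[0,1/k]$, and $\epsilon,\alpha$ are not both zero. The case $\alpha=0$ is the clustering complexity of [BBV08]. The case $\epsilon=0$ counts clusterings up to renaming. Allowing fewer than $k$ clusters would multiply our upper bounds by at most $k$.

Our bounds depend on $\epsilon$ and $\alpha$ only through
$$Q=\min\{k/\epsilon,\ 1/\alpha\}\ge k.$$

### 1.2 Our results

The upper bounds below hold for all parameters. The lower bounds hold when $\gamma\le\kappa$ and $Q\ge k/\kappa$, for an absolute constant $\kappa>0$ that we have not optimized. All hidden constants are absolute.

First, we answer the question of [BBV08].

**Theorem 1.3** (Theorems 2.3 and 3.3, informal). *The clustering complexity of average attraction is*
$$L(k,\gamma,\epsilon,0)=\exp\Theta\!\left(\frac{k\ln^2(k/\epsilon)}{\gamma^2}\right).$$
*The lower bound holds for symmetric similarity functions.*

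The upper bound here is due to [BBV08], and the lower bound is new. Our second result improves their upper bound when no cluster is small.

**Theorem 1.4** (Theorems 2.3 and 3.3, informal). *For every similarity function, the number of $\gamma$-attractive $\alpha$-balanced $k$-clusterings is at most $\exp O(k\gamma^{-2}\ln^2(1/\alpha))$, regardless of $n$. They can all be found in this much time, times a polynomial. The bound is tight, and in general*
$$L(k,\gamma,\epsilon,\alpha)=\exp\Theta\!\left(k\,(\ln Q/\gamma)^2\right).$$

Our third result is that kernels admit much shorter lists.

**Theorem 1.5** (Theorems 2.5 and 3.3, informal). *For kernels,*
$$L_{\rm ker}(k,\gamma,\epsilon,\alpha)=\exp\Theta\!\left(k\,\ln Q/\gamma\right).$$
*A list of this size can be computed in polynomial time per entry.*

**Corollary 1.6.** *For two clusters and small $\gamma,\epsilon$, the optimal list sizes are as follows.*

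| Cluster sizes | All similarity functions | Kernels |
|---|---|---|
| Arbitrary, with $\epsilon>0$ | $2^{\Theta(\gamma^{-2}\ln^2(1/\epsilon))}$ | $2^{\Theta(\gamma^{-1}\ln(1/\epsilon))}$ |
| $\alpha$-balanced for a small fixed $\alpha$, with $\epsilon\ge0$ | $2^{\Theta(\gamma^{-2})}$ | $2^{\Theta(\gamma^{-1})}$ |

### 1.3 Further discussion of related work

The model of [BBV08] is an unsupervised counterpart of learning with general similarity functions [BBS08]. List outputs have since been used for learning from untrusted data [CSV17] and for finding centers in the hypercube [DG13]. Work on overlapping communities [AGSS12, BBB+13] enumerates sets that satisfy a gap condition, by guessing a sample and then cleaning up the resulting set. The last step of our first algorithm is such a cleanup. Guessing a small sample is also standard for dense optimization problems [AKK95].

The closest work to our lower bound concerns stable bisections of random graphs and spin glasses [MSS24, DGZ23]. It shows that a dense random graph has bisections in which the vertices prefer their own side by order $\sqrt n$ edges. This exhibits the scale $n\approx\gamma^{-2}$ for two equal clusters. Those papers analyze a typical random instance. We need one extremal instance, with the correct dependence on the number and sizes of the clusters, and we do not use their results. Our comparison of a planted and an unplanted model follows a familiar method for random constraint satisfaction [AC08].

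For kernels, we use the fact that $s$ samples approximate a mean in a Hilbert space to squared error $O(1/s)$. This is Maurey's argument [Pis81], and it underlies approximation schemes for $k$-means [IKI94, KSS04]. Those schemes seek one clustering of nearly optimal cost. We must recover the labels of every attractive clustering, whatever its cost.

### 1.4 Highlights of techniques

**The lower bounds.** Take a random symmetric sign matrix on $qs$ points, where $q\approx Q$, and look for clusters of size $s$ with internal bias $\theta$. Choosing a cluster supplies entropy about $\ln q$ per member. Its bias costs about $s\theta^2/4$ per member, since each entry is shared by two members. Few outsiders reach similarity $\theta$ to the cluster once $s\theta^2/2>\ln q$. Thus $s\theta^2=3\ln q$ gives many clusterings in which only a few points lack a margin.

Average attraction allows no exceptional points. By the pigeonhole principle, many of our clusterings have the same exceptional points, with the same labels. We add anchor points that hold these in place. The proof therefore needs only a first moment.

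**The upper bounds.** Suppose we have a clustering with error $\delta$. Instead of sampling the target clusters again, we guess a sample of their *differences* from our clusters. The sample size needed scales with $\delta^2$. The costs of successive corrections form a convergent series, which removes the dependence on the final accuracy.

For kernels, $O(1/\gamma)$ samples locate a cluster mean only to within $\sqrt\gamma$. This is too coarse to compare similarities that differ by $\gamma$. We therefore assign all points together, by a convex quadratic program. Its label error is controlled by the *squared* error in the means, divided by $\gamma$. We then correct one cluster at a time, always choosing one whose labels are accurate enough to make the correction cheap.

### 1.5 Open Problems

Our lower bounds apply to covering all attractive clusterings. Finding one might be easier.

**Question 1.7.** Given that a $\gamma$-attractive bisection exists, can one be found in time $2^{o(1/\gamma^2)}\,\mathrm{poly}(n)$?

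Theorem 1.3 tolerates a small fraction of points without a margin (Remark 3.7). Our analysis of the quadratic program does not cover such points.

**Question 1.8.** What is the optimal list size for kernels when a $\Theta(\epsilon)$ fraction of the points may violate average attraction?

## 2 Lower Bounds

### 2.1 Counting placements

Let $q_0\ge2^{100}$ be a sufficiently large absolute constant. Put
$$q=\lfloor Q/600\rfloor,\qquad r=k-1.$$
We take $\kappa\le1/2000$ small enough that $Q\ge k/\kappa$ implies $q\ge\max\{q_0,2k\}$ and $\ln q\ge\frac12\ln Q$. Note that $\alpha\le1/(2q)$.

In this section the clusters are numbered $0,\dots,r$. For an integer $s\ge100$, let $V$ be a set of $qs$ points, and put $m=rs$. A *placement* is a tuple $A=(A_1,\dots,A_r)$ of disjoint subsets of $V$, each of size $s$. We write $A_0$ for the rest of $V$, so $|A_0|\ge qs/2$.

**Claim 2.1.** *There are at least $q^{0.99m}$ placements. The set $V\times\{0,\dots,r\}$ has at most $q^{0.02m}$ subsets of size at most $m/100$.*

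*Proof.* Each $A_j$ is chosen from at least $qs/2$ remaining points. Since $\binom as\ge(a/s)^s$, there are at least $(q/2)^m\ge q^{0.99m}$ placements.

A set of size at most $M$ has at most $(eM/t)^t$ subsets of size at most $t\le M$. Here $qsk\le2qm$, so the number of subsets is at most $(200eq)^{m/100}\le q^{0.02m}$. ∎

**Lemma 2.2.** *Let $S\supseteq V$ have at most $3qs$ points. Suppose that the restrictions to $V$ of a family of clusterings of $S$ include at least $q^{0.17m}$ different placements. Then every $\epsilon$-cover of the family has size at least $q^{m/8}$.*

*Proof.* We have
$$\epsilon|S|\le\frac kQ\cdot3qs\le\frac{ks}{200}\le\frac m{100}.$$
Fix a list entry $h$, and let $c$ be a member with $d(h,c)\le\epsilon$. The restriction of $c$ to $V$ is determined by the optimal permutation $\pi$ and the set
$$\{(x,c(x)):x\in V,\ c(x)\ne\pi(h(x))\}.$$
This set has at most $m/100$ elements. Also $k!\le q^r\le q^{0.01m}$. By Claim 2.1, $h$ covers at most $q^{0.03m}$ of the placements. Hence the list has at least $q^{0.14m}$ entries. ∎

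### 2.2 Lower bound for symmetric similarity functions

**Theorem 2.3.** *If $\gamma\le\kappa$ and $Q\ge k/\kappa$, then $\ln L(k,\gamma,\epsilon,\alpha)=\Omega(k\gamma^{-2}\ln^2Q)$. This holds even for symmetric $K$.*

We set
$$s=\left\lfloor\frac{3\ln q}{(100\gamma)^2}\right\rfloor,\qquad\theta=\sqrt{\frac{3\ln q}s}.$$
Since $\gamma\le1/2000$, we have $s\ge100$ and $100\gamma\le\theta\le1/10$.

Let $W$ be a symmetric $\pm1$ matrix on $V$, with averages written as for $K$. A point $x\in V$ is *bad* for $W$ and a placement $A$ if at least one of the following holds:

1. For some $j\ge1$, $x\in A_j$ and $W(x,A_j)<0.95\,\theta$.
2. For some $j\ge1$, $x\notin A_j$ and $W(x,A_j)>0.85\,\theta$.
3. $|W(x,A_0)|>0.02\,\theta$.

The placement is *good* for $W$ if at most $m/100$ points are bad.

We use Hoeffding's inequality in the following form. An average of $N$ independent $[-1,1]$-valued variables exceeds its mean by at least $t$ with probability at most $e^{-Nt^2/2}$.

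**Lemma 2.4.** *Some $W$ has at least $q^{0.19m}$ good placements.*

*Proof.* Under the distribution $P$, let the entries of $W$ on and above the diagonal be independent uniform signs. Fix a placement $A$. Define $P_A$ in the same way, except that $W(x,y)$ has mean $\theta$ whenever $x$ and $y$ lie in a common $A_j$ with $j\ge1$.

We first show that $A$ is usually good under $P_A$. By Hoeffding's inequality and $s\theta^2=3\ln q$, the expected numbers of bad points of the three types are at most
$$
\begin{aligned}
m\,e^{-s(0.05\theta)^2/2}&\le m\,q^{-0.003},\\
qs\cdot r\,e^{-s(0.85\theta)^2/2}&\le m\,q^{-0.08},\\
qs\cdot2e^{-(qs/2)(0.02\theta)^2/2}&\le2m\,q^{1-0.0003q}.
\end{aligned}
$$
For $q\ge q_0$, these sum to at most $m/10^4$. Let $G$ be the event that $A$ is good. Markov's inequality gives $P_A(G)\ge0.99$.

Next we transfer this to $P$. The relative entropy of a sign of mean $\theta$ with respect to a uniform sign is
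$$\sum_{i\ge1}\frac{\theta^{2i}}{2i(2i-1)}\le\frac{\theta^2}{2(1-\theta^2)}\le0.51\,\theta^2.$$
There are $m(s+1)/2$ biased entries, so
$$\mathrm{KL}(P_A\|P)\le0.51\,\theta^2\cdot\frac{m(s+1)}2\le0.78\,m\ln q.$$
The data processing inequality, applied to the indicator of $G$, gives
$$\mathrm{KL}(P_A\|P)\ge P_A(G)\ln\frac1{P(G)}-\ln2.$$
Thus $\ln(1/P(G))\le(0.78\,m\ln q+\ln2)/0.99\le0.8\,m\ln q$.

By Claim 2.1, the expected number of good placements under $P$ is at least $q^{0.99m}q^{-0.8m}$. Some $W$ has at least this many. ∎

*Proof of Theorem 2.3.* Fix $W$ as in Lemma 2.4. For each good placement, record the set of pairs $(x,j)$ such that $x$ is bad and $x\in A_j$. By Claim 2.1, some family $\mathcal F$ of at least $q^{0.17m}$ good placements shares one record. All members of $\mathcal F$ then have the same set $T$ of bad points, and they give each $x\in T$ the same label $\ell(x)$.

Add disjoint sets of *anchors* $Z_0,\dots,Z_r$ with $|Z_j|=2|A_j|$. These sizes do not depend on the placement. Let $Z$ be their union, and let $S=V\cup Z$, so $|S|=3qs$. Put $\ell(z)=j$ for $z\in Z_j$.

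Define a symmetric $K$ by setting $K=W$ on $V\times V$ and, for $z\in Z_j$,
$$
K(x,z)=K(z,x)=
\begin{cases}
+1&\text{if }x\in T\cup Z\text{ and }\ell(x)=j,\\
-1&\text{if }x\in T\cup Z\text{ and }\ell(x)\ne j,\\
0&\text{if }x\in V\setminus T\text{ and }j\ge1,\\
0.45\,\theta&\text{if }x\in V\setminus T\text{ and }j=0.
\end{cases}
$$

For $A\in\mathcal F$, consider the clustering $C_j=A_j\cup Z_j$. Each cluster holds at least a $1/q\ge\alpha$ fraction of $S$. Moreover,
$$3K(x,C_j)=K(x,A_j)+2K(x,Z_j).$$
We check the margin of every point.

- If $x\in T\cup Z$, its similarity to its own cluster is at least $1/3$. Its similarity to any other cluster is at most $-1/3$.
- If $x\in A_j\setminus T$ with $j\ge1$, then $3K(x,C_j)\ge0.95\theta$. Also $3K(x,C_0)\le0.92\theta$, and $3K(x,C_i)\le0.85\theta$ for $i\notin\{0,j\}$.
- If $x\in A_0\setminus T$, then $3K(x,C_0)\ge0.88\theta$, and $3K(x,C_i)\le0.85\theta$ for $i\ge1$.

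In each case the margin is at least $\theta/100\ge\gamma$. Lemma 2.2 now gives
$$\ln L\ge\frac{rs}8\ln q=\Omega(k\gamma^{-2}\ln^2Q).\qquad∎$$

### 2.3 Lower bound for kernels

Here we extend the block construction of [BBV08] by a background cluster, which supplies the dependence on $Q$.

**Theorem 2.5.** *If $\gamma\le\kappa$ and $Q\ge k/\kappa$, then $\ln L_{\rm ker}(k,\gamma,\epsilon,\alpha)=\Omega(k\gamma^{-1}\ln Q)$.*

*Proof.* Set $s=\lfloor1/(11\gamma)\rfloor\ge100$ and $a=1/(4s)$. Let $S=V\cup Z$, where $Z$ consists of $qs$ new points. Take orthonormal vectors $u_0$ and $(u_x)_{x\in V}$, and define the kernel by the unit vectors
$$\phi(z)=u_0\quad(z\in Z),\qquad\phi(x)=a\,u_0+\sqrt{1-a^2}\,u_x\quad(x\in V).$$

For any placement, let $C_0=A_0\cup Z$, and let $C_j=A_j$ for $j\ge1$. Each cluster holds at least a $1/(2q)\ge\alpha$ fraction of $S$. Put $\lambda=|Z|/|C_0|\in[1/2,1]$. For $x\in V$ and $j\ge1$,
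$$
\begin{aligned}
K(x,C_j)&=a^2+\frac{1-a^2}s\,\mathbf 1[x\in A_j],\\
K(x,C_0)&=a^2+\lambda a(1-a)+\frac{1-a^2}{|C_0|}\,\mathbf 1[x\in A_0].
\end{aligned}
$$
A point of $A_j$ with $j\ge1$ has margin at least $(1-a^2)/s-a\ge1/(2s)$. A point of $A_0$ has margin at least $a(1-a)/2\ge1/(11s)$. A point of $Z$ has margin $\lambda(1-a)\ge3/8$.

So every placement gives a $\gamma$-attractive clustering. By Claim 2.1 and Lemma 2.2,
$$\ln L_{\rm ker}\ge\frac{rs}8\ln q=\Omega(k\gamma^{-1}\ln Q).\qquad∎$$

## 3 Upper Bounds

### 3.1 Definitions and some basic facts

Fix a $\gamma$-attractive clustering $c$ and a size threshold $\beta\in(0,1/k]$. Our algorithms know $K$, $k$, $\gamma$ and $\beta$, but not $c$. They make random guesses, and we bound from below the probability that all the guesses are useful for $c$.

We use the following notation.

- $\mathbb E_x$ is the average over $S$, and $\|u\|_1=\mathbb E_x|u(x)|$.
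- $c_j$ is the indicator of $C_j$, and $p_j=|C_j|/n$. For a map $h:S\to[k]$, $h_j$ is the indicator of $h^{-1}(j)$.
- $(Ku)(x)=\mathbb E_y[K(x,y)u(y)]$. Thus $Kc_j(x)=p_jK(x,C_j)$.
- For a kernel, $\Phi u=\mathbb E_y[u(y)\phi(y)]$. Thus $\|\Phi u\|\le\|u\|_1$.

**Guessing the cluster sizes.** Both algorithms start by drawing weights $w_1,\dots,w_k$ independently and uniformly from the grid
$$\mathcal G=\{(1+\gamma/16)^{-i}:i=0,1,2,\dots\}\cap[\gamma\beta/4,\,1].$$
The weights are *correct* if each $w_j$ is the smallest grid value that is at least $p_j$. An index $j$ is *large* if $w_j\ge\beta$, and *small* otherwise. Let $\omega$ be the number of small indices under the correct weights. If $c$ is $\beta$-balanced, then $\omega=0$.

**Fact 3.1.** *The weights are correct with probability $\exp(-O(k\gamma^{-1}\ln(1/\beta)))$. When they are correct, some index is large, and*
$$0\le1-\frac{p_j}{w_j}\le
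\begin{cases}
\gamma/16&\text{if $j$ is large},\\
\sqrt{\gamma\beta/w_j}&\text{if $j$ is small}.
\end{cases}$$

*Proof.* The probability is $|\mathcal G|^{-k}$, and $|\mathcal G|=O(\gamma^{-1}\ln(4/(\gamma\beta)))$. Some $p_j$ is at least $1/k\ge\beta$, so some index is large.

If $w_j$ is the least grid value, then $w_j<\gamma\beta$. In that case $j$ is small and the claimed bound exceeds $1$. Otherwise $p_j>w_j/(1+\gamma/16)$, so $1-p_j/w_j\le\gamma/16$. For small $j$, this is at most $\sqrt{\gamma\beta/w_j}$. ∎

**Guessing a function.** For $\delta\in(0,1]$ and an integer $s\ge1$, the procedure $\mathrm{Guess}(\delta,s)$ draws $s$ independent uniform pairs $(y_i,\sigma_i)$ from $S\times\{-1,0,1\}$. It returns
$$g=\frac{\delta n}s\sum_{i=1}^s\sigma_i\mathbf 1_{\{y_i\}}.$$

**Lemma 3.2.** *Let $u:S\to[-1,1]$ satisfy $\|u\|_1\le\delta\le1$, let $t>0$, and let $g=\mathrm{Guess}(\delta,s)$. Each of the following holds with probability at least $\frac12(\delta/3)^s$.*

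*(a) The fraction of points $x$ with $|K(g-u)(x)|\ge t$ is at most $4\exp(-st^2/(2\delta^2))$.*

*(b) If $K$ is a kernel, then $\|\Phi(g-u)\|^2\le2\delta^2/s$.*

*Proof.* Let $u^+$ and $u^-$ be the positive and negative parts of $u$. Define a distribution on pairs by
$$P^*(y,\pm1)=\frac{u^\pm(y)}{\delta n},\qquad P^*(y,0)=\frac{1-\|u\|_1/\delta}n.$$
Each atom has mass at most $1/(\delta n)$, whereas its uniform mass is $1/(3n)$. It therefore suffices to prove that each statement has probability at least $1/2$ when the pairs are drawn from $P^*$.

Under $P^*$, the variable $\sigma K(x,y)$ lies in $[-1,1]$ and has mean $Ku(x)/\delta$. By Hoeffding's inequality, the fraction in (a) has expectation at most $2\exp(-st^2/(2\delta^2))$. Likewise, $\sigma\phi(y)$ has norm at most $1$ and mean $\Phi u/\delta$, so $\mathbb E\|\Phi(g-u)\|^2\le\delta^2/s$. Markov's inequality gives both statements. ∎

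### 3.2 Main theorem on listing attractive clusterings

**Theorem 3.3.** *Let $E=k(\ln Q/\gamma)^2$ for a general similarity function, which need not be symmetric. Let $E=k\ln Q/\gamma$ for a kernel. For $\zeta\in(0,1/2]$, a randomized algorithm outputs a list of size $e^{O(E)}\ln(1/\zeta)$. With probability at least $1-\zeta$, the list is an $\epsilon$-cover of all $\gamma$-attractive $\alpha$-balanced $k$-clusterings. Each entry takes time polynomial in the input size, $1/\gamma$ and $\ln Q$.*

The list consists of independent runs of Algorithm 1, or of Algorithm 2 if $K$ is a kernel. Ties are broken arbitrarily.

> **Algorithm 1: one run for a general similarity function**
>
> 1. Draw $w_1,\dots,w_k$. If no index is large, output any map and halt.
> 2. For each large $j$, let $g_j=\mathrm{Guess}(w_j,\lceil160\gamma^{-2}\ln(1/\beta)\rceil)$. Let $h(x)$ be the large index maximizing $Kg_j(x)/w_j$.
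> 3. If some index is small, output $h$ and halt. Otherwise set $\delta=\beta^2$.
> 4. While $\delta>\beta\gamma/4$:
>    - For each $j$, let $g_j=\mathrm{Guess}(\delta,\lceil160(\delta/(\beta\gamma))^2\ln(1/\delta)\rceil)$.
>    - Replace $h$ by the map $x\mapsto\arg\max_jK(h_j+g_j)(x)/w_j$.
>    - Replace $\delta$ by $\delta^2$.
> 5. Output $x\mapsto\arg\max_jKh_j(x)/w_j$.

A *fractional clustering* is a tuple $h=(h_1,\dots,h_k)$ of nonnegative functions on $S$ with $\sum_jh_j=1$. Given vectors $a=(a_1,\dots,a_k)$ in the feature space of a kernel, define the concave quadratic function
$$F_a(h)=\sum_{j=1}^k\left(2\langle\Phi h_j,a_j\rangle-\frac{\|\Phi h_j\|^2}{2w_j}\right).$$

Algorithm 2 keeps an estimate $a_j$ of each cluster mean. For each large $j$ it also keeps an accuracy level $\eta_j$. A large index is *active* while $\eta_j>\gamma/1024$.

> **Algorithm 2: one run for a kernel**
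>
> 1. Draw $w_1,\dots,w_k$.
> 2. For each $j$, let $g_j=\mathrm{Guess}(w_j,\lceil(2/\gamma)\min\{1,w_j/\beta\}\rceil)$ and $a_j=\Phi g_j/w_j$. For large $j$, set $\eta_j=1$.
> 3. Compute a fractional clustering $h$ that maximizes $F_a$.
> 4. Choose uniformly among the active indices and the symbol "stop".
>    - On "stop", output $x\mapsto\arg\max_jh_j(x)$ and halt.
>    - On index $j$, let $g=\mathrm{Guess}(\min\{1,43w_j\eta_j\},\lceil10^4\eta_j/\gamma\rceil)$. Set $a_j=\Phi(h_j+g)/w_j$, halve $\eta_j$, and return to Step 3.

### 3.3 Proof of the theorem

In this subsection, the *error* of a map is the fraction of points on which it differs from $c$.

#### 3.3.1 Correcting a general clustering

**Lemma 3.4.** *With probability at least $\exp(-O(k\gamma^{-2}\ln^2(1/\beta)))$, Algorithm 1 outputs a map of error at most $2\beta\omega$.*

*Proof.* Condition on correct weights. Call $f_j$ *accurate at $x$* if $|f_j(x)-Kc_j(x)/w_j|\le\gamma/4$. For large $j$, Fact 3.1 then gives
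$$|f_j(x)-K(x,C_j)|\le\frac{5\gamma}{16}<\frac\gamma2.$$
So if $c(x)$ is large and all the large scores $f_j$ are accurate at $x$, their unique maximizer is $c(x)$.

In Step 2, apply Lemma 3.2(a) to each large $j$, with $u=c_j$, $\delta=w_j$ and $t=\gamma w_j/4$. All these guesses succeed with probability $\exp(-O(k\gamma^{-2}\ln^2(1/\beta)))$. Each score is then inaccurate on at most a $4\beta^5$ fraction of the points. Since $4k\le\beta^{-3}$, and each small cluster has mass below $\beta$, the error of $h$ is at most $\beta\omega+\beta^2$. This proves the lemma when $\omega\ge1$.

Suppose now that $\omega=0$. We maintain that $h$ has error at most $\delta$, which holds when $\delta=\beta^2$. In an iteration of Step 4, we have $\|c_j-h_j\|_1\le\delta$ for all $j$. Apply Lemma 3.2(a) with $u=c_j-h_j$ and $t=\gamma\beta/4$. If all $k$ guesses succeed, each new score is inaccurate on at most a $4\delta^5$ fraction of the points. The new error is then at most $4k\delta^5\le\delta^2$.

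Inside the loop $\delta>\beta\gamma/4$, so the ceiling at most doubles the sample size. The negative logarithm of the success probability of an iteration is therefore
$$O\!\left(k\,\frac{\delta^2}{\beta^2\gamma^2}\ln^2\frac1\delta\right)=O\!\left(\frac k{\gamma^2}\,\delta\ln^2\frac1\delta\right),$$
where we used $\delta\le\beta^2$. The value of $\delta$ starts at no more than $1/4$ and is squared each time. Hence these terms sum to $O(k/\gamma^2)$.

When the loop ends, $|K(h_j-c_j)(x)|/w_j\le\delta/\beta\le\gamma/4$ for all $x$ and $j$. Every score in Step 5 is accurate everywhere, so the output is exactly $c$. ∎

#### 3.3.2 The quadratic program

Let $K$ be a kernel, and assume that the weights are correct. Put
$$\mu_j=\frac{\Phi c_j}{p_j},\qquad v_j=\frac{\Phi c_j}{w_j},\qquad\xi_j=2a_j-v_j-\mu_j.$$
Then $K(x,C_j)=\langle\phi(x),\mu_j\rangle$. Since $\|\mu_j\|\le1$, we also have
$$\|\xi_j\|\le2\|a_j-v_j\|+\left(1-\frac{p_j}{w_j}\right).\tag{1}$$

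**Lemma 3.5.** *Let $h$ maximize $F_a$, and put $\delta_j=\|h_j-c_j\|_1$. Then*
$$\frac\gamma2\sum_j\delta_j\le\sum_j\min\left\{\frac{w_j\|\xi_j\|^2}2,\ \delta_j\|\xi_j\|\right\}.$$

*Proof.* Let $\Delta_j=\Phi(h_j-c_j)$. Since $c$ is itself a fractional clustering,
$$
\begin{aligned}
0\le F_a(h)-F_a(c)&=\sum_j\left(\langle\Delta_j,2a_j-v_j\rangle-\frac{\|\Delta_j\|^2}{2w_j}\right)\\
&=\sum_j\langle\Delta_j,\mu_j\rangle+\sum_j\left(\langle\Delta_j,\xi_j\rangle-\frac{\|\Delta_j\|^2}{2w_j}\right).
\end{aligned}
$$
Average attraction bounds the first sum:
$$
\begin{aligned}
\sum_j\langle\Delta_j,\mu_j\rangle&=\mathbb E_x\sum_jh_j(x)\big(K(x,C_j)-K(x,C_{c(x)})\big)\\
&\le-\gamma\,\mathbb E_x\big[1-h_{c(x)}(x)\big]=-\frac\gamma2\sum_j\delta_j.
\end{aligned}
$$
The $j$th term of the second sum is at most $w_j\|\xi_j\|^2/2$, by completing the square. It is also at most $\delta_j\|\xi_j\|$, because $\|\Delta_j\|\le\delta_j$. ∎

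#### 3.3.3 Correcting one cluster at a time

**Lemma 3.6.** *With probability at least $\exp(-O(k\gamma^{-1}\ln(1/\beta)))$, Algorithm 2 outputs a map of error at most $24\beta\omega$.*

*Proof.* Condition on correct weights. We maintain the invariant
$$\|a_j-v_j\|^2\le
\begin{cases}
\gamma\eta_j&\text{if $j$ is large},\\
\gamma\beta/w_j&\text{if $j$ is small}.
\end{cases}\tag{2}$$

*Initialization.* Lemma 3.2(b), with $u=c_j$, establishes (2) in Step 2. For each $j$, the negative logarithm of the success probability is at most
$$\ln\frac6{w_j}+\frac2\gamma\min\left\{1,\frac{w_j}\beta\right\}\ln\frac3{w_j}\le\ln\frac{24}{\gamma\beta}+\frac2\gamma\ln\frac3\beta=O\!\left(\frac{\ln(1/\beta)}\gamma\right).$$
Here we used that $w\ln(3/w)$ is increasing on $(0,1]$.

*A useful choice always exists.* Assume (2). Let $U$ be the set of active indices, let $h$ be the maximizer in Step 3, and put $D=\sum_j\delta_j$. By (1) and Fact 3.1:

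- If $j$ is small, then $\|\xi_j\|\le3\sqrt{\gamma\beta/w_j}$.
- If $j$ is large and inactive, then $\|\xi_j\|\le\gamma/16+\gamma/16=\gamma/8$.
- If $j$ is active, then $\|\xi_j\|\le2\sqrt{\gamma\eta_j}+\gamma/16\le4\sqrt{\gamma\eta_j}$.

In Lemma 3.5, use the second term of the minimum for large inactive indices and the first term for the others. This gives
$$\frac\gamma2D\le\frac92\gamma\beta\omega+\frac\gamma8D+8\gamma\sum_{j\in U}w_j\eta_j,$$
and hence
$$D\le12\beta\omega+\frac{64}3\sum_{j\in U}w_j\eta_j.\tag{3}$$

If $D\le24\beta\omega$, the useful choice is to stop. A point that is then mislabeled has $h_{c(x)}(x)\le1/2$. So the error of the output is at most $2\,\mathbb E_x[1-h_{c(x)}(x)]=D$.

If $D>24\beta\omega$, then (3) gives $0<D<43\sum_{j\in U}w_j\eta_j$. So some active $j$ has $\delta_j\le43w_j\eta_j$, and this index is the useful choice. Since also $\delta_j\le1$, Lemma 3.2(b) applies to the guess in Step 4, with $u=c_j-h_j$. If the guess succeeds, the new estimate satisfies
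$$\|a_j-v_j\|^2\le\frac{2\,(43\eta_j)^2}{10^4\eta_j/\gamma}\le0.37\,\gamma\eta_j.\tag{4}$$
Thus (2) still holds after $\eta_j$ is halved.

*The total probability.* Consider an update at level $\eta$, with sample size $s=\lceil10^4\eta/\gamma\rceil$. Conditioned on the past, the algorithm makes a useful choice and a successful guess with probability at least
$$\frac1{2(k+1)}\left(\frac{\beta\eta}3\right)^s\ge\left(\frac{\beta\eta}3\right)^{s+1}\ge\left(\frac{\beta\eta}3\right)^{2\cdot10^4\eta/\gamma}.$$
We used $2(k+1)\le3/\beta$ and $\eta>\gamma/1024$.

Each index is updated at most once at each level $\eta=2^{-i}$, and only finitely many levels are active. The final choice to stop has probability at least $1/(k+1)$. Whatever the order of the updates, the negative logarithm of the probability that every step succeeds is at most
$$\ln(k+1)+\frac{2\cdot10^4\,k}\gamma\sum_{i\ge0}2^{-i}\ln\frac{3\cdot2^i}\beta=O\!\left(\frac{k\ln(1/\beta)}\gamma\right).$$
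Together with the initialization and Fact 3.1, this proves the lemma. ∎

#### 3.3.4 Putting everything together

*Proof of Theorem 3.3.* Set $\beta=\max\{\alpha,\epsilon/(72k)\}$. Then $\beta\le1/k$ and $1/\beta\le72Q$, so $\ln(1/\beta)=O(\ln Q)$.

Let $\mathcal C$ be the set of $\gamma$-attractive $\alpha$-balanced clusterings, and fix $c\in\mathcal C$. If $\beta=\alpha$, then $\omega=0$. Otherwise $24\beta\omega\le\epsilon/3$. By Lemmas 3.4 and 3.6, one run lands within distance $\epsilon/3$ of $c$ with probability at least $\rho=e^{-O(E)}$. This bound does not depend on $c$.

Let $\mathcal M\subseteq\mathcal C$ be maximal subject to all pairwise distances exceeding $2\epsilon/3$. A single output is within $\epsilon/3$ of at most one member of $\mathcal M$, so $|\mathcal M|\le1/\rho$. Make $\lceil\rho^{-1}\ln(1/(\rho\zeta))\rceil$ independent runs. By a union bound, with probability at least $1-\zeta$, every member of $\mathcal M$ is within $\epsilon/3$ of an output. By maximality, every member of $\mathcal C$ is then within $\epsilon$ of an output. The argument includes $\epsilon=0$.

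It remains to bound the time per run. This is clearly polynomial for Algorithm 1. Algorithm 2 stores each $a_j$ by its coefficients on the vectors $\phi(x)$, so it needs only the entries of $K$. It solves $O(k\ln(2/\gamma))$ convex quadratic programs in $nk$ variables. Such programs, with rational data, can be solved exactly in polynomial time [KTK80]. To keep bit lengths bounded, round $h_j$ to $O(\ln(1/(\gamma\beta)))$ bits when updating $a_j$. The slack between $0.37$ and $1/2$ in (4) absorbs this rounding. ∎

Theorems 1.3–1.5 follow from Theorems 2.3, 2.5 and 3.3.

**Remark 3.7.** Two weaker promises are also studied in [BBV08]. One exempts a fraction $\nu$ of the points from the margin condition. The other replaces $K(x,y)$ by $\psi(y)K(x,y)$, for an unknown weight function $\psi:S\to[0,1]$. Theorem 1.3 holds for both, provided $\nu\le\epsilon/6$. The lower bound is inherited. For the upper bound, stop Algorithm 1 after Step 2, and apply Lemma 3.2(a) with $u=\psi c_j$. With $\beta=\epsilon/(72k)$, the error is at most $\nu+k\beta+\beta^2\le\epsilon/3$, and the covering argument is unchanged.
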